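# Penalty-independent complexity of gradient-informed generating set search for one hidden linear constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** Gradient-informed generating set search (GIGS) rotates its stencil to the singular vectors of the last $q$ simplex gradients. We ask whether this rotation provably saves evaluations, and how much memory $q$ it takes. The objective is a black box $h(x)+\frac M2(w^Tx-b)^2$, where $h$ has a Lipschitz gradient and the entries of $w$ have distinct nonzero magnitudes. We study the method without bounds or step expansion, in exact arithmetic, from almost every starting point. For strongly convex $h$, coordinate search needs $\Omega(M)$ evaluations to reach a small fixed accuracy. With memory of order $\log(1/\varepsilon)$, GIGS reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ evaluations, uniformly in $M$. For nonconvex $h$ of quadratic growth and $M\ge1/\varepsilon$, the same memory gives an $O(\varepsilon)$-KKT point in $O(\varepsilon^{-2})$ evaluations. In the strongly convex case, one stored gradient already gives a polylogarithmic bound, uniform in $M$, if the contraction factor exceeds $1/2$. For the default factor $1/2$, we obtain such a bound down to accuracies of order $\operatorname{polylog}(M)/M$. In a planar example with this factor and $q=1$, the cost of $K$ contractions as $M\to\infty$ is $K^{2+o(1)}$ for most starting points.

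**Keywords** derivative-free optimization · generating set search · simplex gradients · evaluation complexity · quadratic penalty

## 1 Introduction

Narrow valleys are a standard difficulty for direct search, and rotating the search directions is an old remedy [13, 15]. Dedoncker, Desmet and Naets [4] proposed an inexpensive form of it. Their method, GIGS, stores the simplex gradients of recent unsuccessful polls and searches along their left singular vectors. They proved first-order convergence and observed savings over coordinate search in experiments. Their analysis does not quantify the savings or the effect of the number of stored gradients.

The present paper takes up both questions for objectives

$$f(x)=h(x)+\tfrac M2\|Ax-b\|^2,\qquad M\ge1. \tag{1}$$

Such functions arise when a simulation enforces a linear relation by a penalty or a stiff spring. The algorithm sees only values of $f$, and knows nothing of $A$, $b$ or $M$. Most of our results concern a single constraint.

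The complexity theory of directional direct search is due to Vicente [17], Dodangeh and Vicente [5], and Konečný and Richtárik [12]; see [7] for a survey. It gives $O(\log(1/\varepsilon))$ evaluations for strongly convex functions and $O(\varepsilon^{-2})$ for nonconvex ones. The constants grow quadratically with the Lipschitz constant of $\nabla f$, or linearly if the forcing function is tuned to it [12, Table 1]. For (1) with $M=1/\varepsilon$, the nonconvex bound thus becomes $O(\varepsilon^{-4})$, or $O(\varepsilon^{-3})$ after tuning, even from a feasible start. These analyses see the stencil only through its size and cosine measure, so they cannot distinguish one orthogonal stencil from another.

We prove that, for one constraint and logarithmic memory, GIGS attains both classical orders with $M$ removed from the constants. In the strongly convex case we show that coordinate search cannot do so, and we bound the loss caused by a short memory. We know of no earlier evaluation bound for a directional direct search that is uniform in an unknown penalty parameter.

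Several other approaches deal with ill-conditioning. Explicit linear constraints can be built into the stencil [10, 11], and the penalty direct search of [1] evaluates the constraints separately. Curvature estimates are used in [8, 9, 16], and cutting-plane methods based on function values [14] are largely insensitive to conditioning. With derivatives available, spectral preconditioning removes the largest Hessian eigenvalues from complexity bounds [6]. Simplex gradients are used to order polls in [3], and singular vectors of sampled gradients underlie active subspaces [2]. A method designed for (1) could of course estimate $A$ once and keep it. Our claims concern GIGS, which has no such step and keeps replacing its samples.

Sections 2 and 3 describe the algorithm and the problem class. Section 4 states the results. Section 5 analyzes one stage of the search, and Section 6 proves the theorems. Section 7 lists what remains open.

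## 2 Gradient-informed generating set search

We consider the variants CUN and OUN of [4], without bounds, with expansion factor $1$ and forcing function $\tau\delta^2$, $\tau>0$. As in [12], iterations with the same step length are grouped into a *stage*.

Fix a starting point $x_{-1}$, a step length $\delta_0>0$, a contraction factor $\theta\in(0,1)$ and a memory $q\ge1$. Stage $k\ge0$ uses $\delta_k=\theta^k\delta_0$ and proceeds as follows.

1. Set $U_0=I$. For $k\ge1$, let $U_k$ be an orthogonal matrix of left singular vectors, ordered by decreasing singular value, of
$$G_k=[\,g_j:\max(0,k-q)\le j<k\,].$$
2. Start at $x=x_{k-1}$. While some trial point $x\pm\delta_ku$, with $u$ a column of $U_k$, lowers $f$ by at least $\tau\delta_k^2$, move to such a point. Denote the final point by $x_k$ and the number of moves by $\ell_k$.
3. Store the simplex gradient of the last, unsuccessful poll:
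$$g_k=\sum_{u}\frac{f(x_k+\delta_ku)-f(x_k-\delta_ku)}{2\delta_k}\,u .$$

Complete polling moves to the best trial point. Opportunistic polling moves to the first acceptable one. Our results for GIGS hold for every poll order and every choice of singular vectors where these are not unique.

*Coordinate search* is the same method with $U_k=I$ throughout. For it we assume complete polling or, as in [4], a deterministic order that depends only on the previous successes.

Let $N_K$ be the number of evaluations in stages $0,\dots,K$. Then

$$\sum_{k\le K}\ell_k\le N_K\le1+2n\sum_{k\le K}(\ell_k+1).$$

## 3 Penalized objectives

In (1), the matrix $A\in\mathbb R^{m\times n}$ has rank $m<n$, and $P$ is the orthogonal projector onto its kernel. The gradient of $h$ is $L$-Lipschitz. We use one of two further assumptions, the second of which implies the first.

- **(Q)** $h(x)-\frac\mu2\|x\|^2$ is bounded below for some $\mu>0$.
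- **(S)** $h$ is $\mu$-strongly convex. In this case $x_*$ denotes the minimizer of $f$.

By *one constraint* we mean that $A=w^T$, where $\|w\|=1$ and the numbers $|w_i|$ are nonzero and distinct. Put

$$\xi_{\mathrm s}=(w^Tx_{-1}-b)/\delta_0 .$$

The starting point is *regular* if $\xi_{\mathrm s}+w^Tz\ne0$ for all $z\in\mathbb Z^n$. This excludes countably many parallel hyperplanes.

The letter $C$ denotes a positive constant that may change between occurrences. It may depend on $n,A,b,h,\tau,\theta,\delta_0,x_{-1}$ and on the exponent $\omega$ below. **It never depends on $M$, $K$ or $q$.** The same convention applies to $O(\cdot)$. In a hypothesis such as $M\ge CK^2$, the constant is understood to be sufficiently large. Throughout, $K\ge1$.

## 4 Complexity analysis

### 4.1 A fixed stencil

The first result provides the baseline.

**Theorem 1.** *Assume (S) and one constraint. For almost every starting point there is an $\varepsilon_0>0$ such that, for all $M\ge C$, coordinate search needs at least $M/C$ evaluations to produce an iterate within $\varepsilon_0$ of $x_*$.*

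### 4.2 Long memory

If no sample is discarded during the run, the dependence on $M$ disappears.

**Theorem 2.** *Assume one constraint, a regular starting point and $q\ge K$. The following bounds hold for every $M\ge1$.*

*(a) Under (S), $N_K\le CK$ and $\|x_K-x_*\|\le C\delta_K$.*

*(b) Under (Q), $N_K\le C\delta_K^{-2}$, $\ \|P\nabla h(x_K)\|\le C\delta_K$ and $\|Ax_K-b\|\le C(\delta_K+1/M)$.*

Taking $\delta_K$ of order $\varepsilon$ requires a memory of order $\log(1/\varepsilon)$. For $M\ge1/\varepsilon$, part (b) then yields an $O(\varepsilon)$-KKT point of $\min\{h(x):Ax=b\}$ in $O(\varepsilon^{-2})$ evaluations.

The result extends to several constraints once the samples have revealed all of them. We write $\sigma_m$ for the $m$-th largest singular value.

**Proposition 1.** *Let $m<n$ be arbitrary and $q\ge K>k_0$. Suppose that $\|x_j\|\le D$ for $0\le j\le k_0$ and that $\sigma_m([g_0,\dots,g_{k_0}])\ge M/D$. Then (a) and (b) of Theorem 2 hold with $N_K-N_{k_0}$ in place of $N_K$. The constants now also depend on $k_0$ and $D$.*

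For $m=1$ we will verify these hypotheses. For $m\ge2$ they remain assumptions.

### 4.3 Short memory

With a short memory, every sample is taken at a point selected by an imperfect stencil, and it inherits that stencil's misalignment. If the misalignment were multiplied at each stage, the benefit would soon be lost. We show that it grows only additively.

Set $p=1$ if polling is complete or $n=2$, and $p=2$ otherwise.

**Theorem 3.** *Assume (S), one constraint, a regular starting point and $\theta>1/2$. Let $q\ge1$ be arbitrary. If $M\ge CK^2$, then*

$$N_K\le CK^{p+1},\qquad\|x_K-x_*\|\le CK\delta_K .$$

*For every $M\ge1$, we have $N_K\le CK^5$ and $\|x_K-x_*\|\le CK^2\delta_K$.*

The default value $\theta=1/2$ of [4] is a borderline case. A step across the valley can then land arbitrarily close to its floor, where the gradient carries little information about $w$.

**Theorem 4.** *Assume (S), one constraint and $\theta=1/2$. Let $q\ge1$ be arbitrary. For almost every starting point and every $\omega>0$, if $M\ge CK^22^K$, then*

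$$N_K\le CK^{p+1+\omega},\qquad\|x_K-x_*\|\le CK^{1+\omega}\delta_K .$$

This covers accuracies down to order $(\log M)^{3+\omega}/M$. For comparison, the penalty itself generally displaces the constrained minimizer by order $1/M$.

In the plane, where the default memory of [4] is $q=1$, Theorem 4 gives $N_K\le CK^{2+\omega}$. The exponent $2$ cannot be lowered.

**Theorem 5.** *Assume one constraint, $n=2$, $b=0$, $h(x)=\frac12\|x\|^2$, $\theta=1/2$ and $q=1$. Fix $\omega>0$ and a disc of starting points. Outside a subset of the disc whose area tends to zero as $K\to\infty$,*

$$\liminf_{M\to\infty}N_K\ge K^{2-\omega}.$$

On this example, accumulating gradients therefore reduces the cost of $K$ contractions from $K^{2+o(1)}$ to order $K$.

## 5 Analysis of one stage

### 5.1 Normalization and unsuccessful polls

Under (Q), a translation, an additive constant and a reduction of $\mu$ give

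$$f(x)=\tfrac M2\|Ax\|^2+h(x),\qquad h(x)\ge\tfrac\mu2\|x\|^2. \tag{2}$$

Under (S), we instead move the origin to $x_*$ and replace $h$ by $h(x_*+x)-h(x_*)-\nabla h(x_*)^Tx$. This changes $f$ by a constant and again gives (2), now with $h(0)=0$ and $\nabla h(0)=0$.

The latter shift depends on $M$, but harmlessly. If $\hat x$ minimizes the original $h$ on $\{Ax=b\}$, then $h(x_*)\le h(\hat x)$, so $x_*$ is bounded. Stationarity then gives $Ax_*-b=O(1/M)$, and consequently $x_*\to\hat x$ as $M\to\infty$. For one constraint, the normalized starting point thus satisfies $w^Tx_{-1}/\delta_0=\xi_{\mathrm s}+O(1/M)$.

Let $\psi=\sqrt h$. Since $h\ge0$ implies $\|\nabla h\|^2\le2Lh$, we have

$$\|x\|+\|\nabla h(x)\|\le C\psi(x),\qquad|\psi(x)-\psi(x')|\le C\|x-x'\|. \tag{3}$$

Under (S), also $\psi(x)\le C\|x\|$.

Split $U_k=[U',U'']$ after $m$ columns. Let $\alpha_k$ be the largest principal angle between the range of $U'$ and the row space of $A$. Then

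$$\|PU'\|=\sin\alpha_k,\qquad\|AU''\|\le C\alpha_k .$$

The analysis tracks the scaled *tilt* and *residual*

$$a_k=1+M\alpha_k\le3M,\qquad\xi_k=Ax_k/\delta_k .$$

**Lemma 1.** *For all $k\ge0$, and for coordinate search as well as GIGS, the following hold.*

*(a) Every column $u$ of $U_k$ satisfies*
$$|u^T\nabla f(x_k)|\le\delta_k\big(\tfrac M2\|Au\|^2+\tfrac L2+\tau\big).$$
*Moreover, $\|g_k-\nabla f(x_k)\|\le C\delta_k$.*

*(b) $\|\xi_k\|\le C+C\psi(x_k)/(M\delta_k)$. For one constraint,*
$$|\xi_k|\le\tfrac12+C\,\frac{\delta_k+\psi(x_k)}{M\delta_k}.$$

*(c) $\|P\nabla h(x_k)\|\le Ca_k\delta_k$.*

*(d) Under (S), $\psi(x_k)\le Ca_k\delta_k$, $\ \|\xi_k\|\le C$ and $\ell_{k+1}\le CM^2$.*

*Proof.* Drop the index $k$. We have

$$f(x\pm\delta u)-f(x)=\pm\delta u^T\nabla f(x)+\tfrac M2\delta^2\|Au\|^2+R_\pm,\qquad|R_\pm|\le\tfrac L2\delta^2 .$$

Both differences exceed $-\tau\delta^2$, which gives the standard first estimate in (a). The penalty's curvature cancels in the central difference, which gives the second.

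By (a), $\|\nabla f(x)\|\le CM\delta$. Since $MA^TAx=\nabla f(x)-\nabla h(x)$, the first part of (b) follows from (3). For the second part, apply (a) to a column with $|w^Tu|\ge n^{-1/2}$ and divide by $M\delta|w^Tu|$.

For (c), note that $P\nabla h=P\nabla f$ and expand $\nabla f(x)$ in the stencil. The columns of $U'$ have coefficients $O(M\delta)$ and projections of length at most $\alpha$. The remaining coefficients are $O((1+M\alpha^2)\delta)$.

Under (S),

$$\mu\|x\|^2\le x^T\nabla h(x)\le\|x\|\,\|P\nabla h(x)\|+C\|Ax\|\,\|x\| .$$

With (b) and (c), this gives $\|x\|\le Ca\delta+C\|x\|/M$. Hence $\|x\|\le Ca\delta$ if $M\ge C$. For smaller $M$, the same bound follows from $\|x\|\le\|\nabla f(x)\|/\mu$. Part (b) now gives $\|\xi\|\le C$. Finally, $f(x)\le\|\nabla f(x)\|^2/(2\mu)\le CM^2\delta^2$, and sufficient decrease bounds $\ell_{k+1}$. ∎

### 5.2 Stages with an aligned stencil

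The decrease available in the penalty term is of order $M\delta^2$, so sufficient decrease alone does not give a bound free of $M$. The next lemma obtains one by counting iterates slice by slice.

**Lemma 2.** *Let $k\ge1$, $\|\xi_{k-1}\|\le R$ and $B=a_k+\psi(x_{k-1})/\delta_k$. Suppose that $M\ge CB^2$. Then, with all constants also depending on $R$:*

*(a) $\psi(x_k)\le\psi(x_{k-1})+Ca_k\delta_k$.*

*(b) $\ell_k\le CB^2$. Under (S), $\ell_k\le CB^p$.*

*(c) For one constraint, $\xi_k=\xi_{k-1}/\theta+s_k+O(B^2/M)$ with $s_k\in\mathbb Z$.*

*Proof.* Write $\delta,\alpha,a$ for $\delta_k,\alpha_k,a_k$. Each iterate of the stage has the form

$$x=x_{k-1}+\delta(U's+U''z),\qquad s\in\mathbb Z^m,\quad z\in\mathbb Z^{n-m}.$$

A *slice* is the affine subspace obtained by fixing $s$ and letting $z$ be real.

Since $f(x)\le f(x_{k-1})\le CM\delta^2$, every iterate satisfies

$$\|Ax\|\le C\delta,\qquad\|x\|\le C\sqrt M\,\delta .$$

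Therefore $\|AU's\|\le C+C\alpha\sqrt M\le C$. The angle $\alpha$ is small, so $AU'$ has a bounded inverse and $\|s\|\le C$. Thus the stage visits at most $C$ slices.

For two iterates $x,x'$ in the same slice,

$$\tfrac M2\big|\|Ax\|^2-\|Ax'\|^2\big|\le CM\delta\alpha\|x-x'\|\le Ca\delta\big(\psi(x)+\psi(x')\big). \tag{4}$$

If $x'$ is the later one, then $f(x')\le f(x)$. By (4), this implies $\psi(x')\le\psi(x)+Ca\delta$. A step into a new slice increases $\psi$ by at most $C\delta$. Induction over the slices, in order of first visit, shows that every iterate obeys the bound in (a). In particular, $\psi\le CB\delta$ at all iterates.

By (4) again, the values of $f$ at the iterates of one slice differ by at most $CB^2\delta^2$. Each move lowers $f$ by at least $\tau\delta^2$, so each slice contains at most $CB^2$ iterates.

Now assume (S). For an iterate $x$, let $\Delta$ be $f(x)$ minus the minimum of $f$ on its slice. Let $\gamma$ be the norm of the gradient along the slice. Then

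$$\sqrt{2\mu\Delta}\le\gamma\le CM\alpha\|Ax\|+\|\nabla h(x)\|\le CB\delta .$$

On the slice, this gradient has Lipschitz constant at most $L+CM\alpha^2\le C$. The best trial point in the slice therefore lowers $f$ by at least $\delta\gamma/\sqrt n-C\delta^2$.

Under complete polling, the accepted move gains at least this amount and at least $\tau\delta^2$. It hence gains at least $\delta\sqrt\Delta/C$. So $\sqrt\Delta$ drops by at least $\delta/C$ between successive iterates of a slice, and each slice contains at most $CB$ iterates.

If $n=2$, convexity allows only one of the two trial points in the slice to be acceptable. The same argument then bounds the number of moves within slices by $CB$. Consecutive moves between slices cannot reverse direction, so at most $C$ of them occur in a row. This proves (b).

For (c), orient the first column $u$ of $U_k$ so that $w^Tu=\cos\alpha$. Then

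$$\xi_k=\xi_{k-1}/\theta+s\cos\alpha+O(\alpha\|z\|),$$

where $|s|\le C$, $\|z\|\le CB$ and $\alpha\le B/M$. ∎

### 5.3 Stages with the coordinate stencil

For one constraint, let $d>0$ be the smallest of the numbers $|w_i|$ and $\big||w_i|-|w_j|\big|$, $i\ne j$.

**Lemma 3.** *Consider consecutive successful coordinate moves of length $\delta$ from a point $x$, along which $\|\nabla h\|\le\Gamma$. If $M\delta\ge8\Gamma/d^2$, their number is at most $1+4(w^Tx/\delta)^2/d^2$.*

*Proof.* Write $\xi=w^Tx/\delta$ along the path. Because $f$ decreases, each move raises $\xi^2$ by at most $2\Gamma/(M\delta)\le d^2/4$.

A move never reverses the preceding one, so three successive values of $\xi$ are pairwise at least $d$ apart. Two of them lie on the same side of zero, and their squares differ by at least $d^2$. The later of these two squares must be the smaller. Hence any two consecutive moves lower $\xi^2$ by at least $d^2/2$. ∎

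We apply this to stage $0$. Fix an integer $\nu_0>1+4(|\xi_{\mathrm s}|+1)^2/d^2$. The first $\nu_0$ moves would stay in a ball on which $\|\nabla h\|\le C$. For $M\ge C$, Lemma 3 therefore gives $\ell_0<\nu_0$. For smaller $M$, we have $\ell_0\le f(x_{-1})/(\tau\delta_0^2)\le C$. In all cases,

$$\ell_0\le C,\qquad\psi(x_0)\le C,\qquad\xi_0=t+O(1/M)\ \text{ for some }t\in\Xi, \tag{5}$$

where $\Xi$ is a finite subset of $\xi_{\mathrm s}+w^T\mathbb Z^n$ that does not depend on $M$. For a regular starting point and $M\ge C$, it follows that

$$|\xi_0|\ge1/C,\qquad\|g_0\|\ge M/C. \tag{6}$$

### 5.4 Growth of the tilt

In this subsection we assume (S) and one constraint. Put $\bar a_k=\max\{1,a_1,\dots,a_k\}$, with $\bar a_0=1$. By Lemma 1(d) and (5), $\psi(x_j)\le C\bar a_j\delta_j$ for all $j\ge0$. If $k\ge1$ and $M\ge C\bar a_k^2$, then Lemmas 1 and 2 give

$$\ell_k\le C\bar a_k^{\,p},\qquad\xi_k=\frac{\xi_{k-1}}\theta+s_k+O\Big(\frac{\bar a_k^2}M\Big),\qquad|\xi_{k-1}|,\,|\xi_k|\le\frac12+O\Big(\frac{\bar a_k}M\Big). \tag{7}$$

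The essential feature of the next estimate is that $\bar a_k$ appears with coefficient exactly one.

**Lemma 4.** *Let $k\ge0$, and let $i=\max(0,k+1-q)$ be the index of the oldest sample in $G_{k+1}$. If $M\ge C\bar a_k^2$ and $M|\xi_i|\ge C\bar a_k$, then*

$$\bar a_{k+1}\le\bar a_k+C/|\xi_i| .$$

*Proof.* For $j\ge1$, let $d_j$ be the first column of $U_j$, oriented towards $w$. Put $d_0=w$. Decompose $g_j=c_jd_j+e_j$ with $e_j\perp d_j$.

For $1\le j\le k$, Lemma 1(a) and $M\alpha_j^2\le1$ give $\|e_j\|\le C\delta_j$. The same holds for $j=0$ by (5), since $P\nabla f=P\nabla h$. The step lengths decay geometrically, so

$$\Big(\sum_{j=i}^k\|e_j\|^2\Big)^{1/2}\le C\delta_i .$$

On the other hand,

$$|c_i|\ge\|g_i\|-\|e_i\|\ge\delta_i\big(M|\xi_i|-C\bar a_k\big)\ge\tfrac12M\delta_i|\xi_i| .$$

Lemma 5 in Appendix A now applies with $\alpha=(\bar a_k-1)/M$ and $e\le C/(M|\xi_i|)$. It gives $\alpha_{k+1}\le\alpha+3e$. Multiplying by $M$ finishes the proof. ∎

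## 6 Proofs of the theorems

### 6.1 Proof of Theorem 1

Fix an integer $\nu>1+4/(\theta d)^2$. Call stage $k$ *early* if $M\delta_k\ge C_1$, where $C_1$ is a large constant.

We claim that every early stage ends with $|\xi_k|\le1$, and that every early stage $k\ge1$ has fewer than $\nu$ moves. By (5), paths with these step counts stay in a fixed ball, on which $\psi$ and $\|\nabla h\|$ are bounded. The claim thus follows by induction from Lemmas 1(b) and 3.

Return to the original coordinates. Define the *limit run* by applying the same polling rule to $(w^Tx-b)^2$, with strict decrease as the acceptance test. Any two points compared in a poll have different residuals. Their values tie only if the residuals are opposite, and this can occur for only countably many $\xi_{\mathrm s}$. For all other $\xi_{\mathrm s}$, any fixed number of iterations of the true run coincides with the limit run once $M$ is large.

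By the claim, the limit run converges. Each of its iterates, and its limit, has the form $x_{-1}+\Phi(\xi_{\mathrm s})$ for a Borel function $\Phi$. On a hyperplane of constant $\xi_{\mathrm s}$, such a point equals $\hat x$ for at most one starting point. By Fubini's theorem, for almost every starting point the closure of the limit run has a positive distance $4\varepsilon_0$ from $\hat x$.

Choose $k$ with $\nu\delta_k/(1-\theta)\le\varepsilon_0$. For large $M$, the two runs agree through stage $k$, and $\|x_*-\hat x\|\le\varepsilon_0$. All iterates of early stages are then at least $2\varepsilon_0$ away from $x_*$. Later moves are shorter than $C_1/M$, so at least $\varepsilon_0M/C_1$ of them are needed to come within $\varepsilon_0$. ∎

### 6.2 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Let $k_0<k\le K$. Appending columns does not decrease singular values, so $\sigma_m(G_k)\ge M/D$. The first $m$ left singular vectors satisfy $U'=G_kV'\Sigma'^{-1}$, where $V'$ and $\Sigma'$ hold the corresponding right singular vectors and singular values. Hence

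$$\sin\alpha_k\le D\|PG_k\|/M .$$

For $j\le k_0$ we have $\|Pg_j\|\le C$. For $j>k_0$, Lemma 1(a) and (c) give $\|Pg_j\|\le Ca_j\theta^j$. Thus

$$a_k\le C\Big(1+\sum_{k_0<j<k}\theta^ja_j\Big),$$

and the discrete Gronwall inequality yields

$$a_k\le C\prod_{j\ge0}(1+C\theta^j)\le C. \tag{8}$$

Assume (S). By (8), Lemma 1(d) and the hypothesis on $x_{k_0}$, we have $\psi(x_k)\le C\delta_k$ and $\|\xi_k\|\le C$ for $k_0\le k\le K$. So $B\le C$ in Lemma 2, and $\ell_k\le C$ for $k>k_0$ when $M\ge C$. For smaller $M$, Lemma 1(d) gives the same bound. This proves (a).

Assume (Q). We claim that $\psi(x_k)\le\Psi$ for all $k>k_0$ with $M\delta_k^2\ge\Lambda$, where $\Psi$ and $\Lambda$ are suitable constants. Suppose that $\psi\le\Psi$ at the ends of the preceding stages. If $\Lambda$ is large in terms of $\Psi$, then Lemma 1(b), or the hypothesis on $x_{k_0}$, bounds $\|\xi_{k-1}\|$ by a constant $R$ independent of $\Psi$. Moreover $B\le C+\Psi/\delta_k$, so $M\ge CB^2$. Summing Lemma 2(a) over the stages gives

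$$\psi(x_k)\le\psi(x_{k_0})+C\sum_{j\ge0}\delta_j .$$

The right-hand side is bounded by a constant independent of $\Psi$, and we take this constant as $\Psi$. The claim follows by induction. In these stages, Lemma 2(b) gives $\ell_k\le C\delta_k^{-2}$.

At the first stage $k>k_0$ with $M\delta_k^2<\Lambda$, we have

$$f(x_{k-1})\le CM\delta_k^2+\Psi^2\le C .$$

From then on, monotonicity gives $\psi\le C$, and sufficient decrease gives $\ell_k\le C\delta_k^{-2}$. Summing over $k$ bounds $N_K-N_{k_0}$. The other two estimates follow from (8) and Lemma 1(b) and (c). ∎

*Proof of Theorem 2.* For $M\ge C$, relations (5) and (6) give $N_0\le C$ and verify the hypotheses of Proposition 1 with $k_0=0$. For smaller $M$, we have $a_k\le3M\le C$ and $f(x_{-1})\le C$. The assertions then follow directly from Lemma 1 and sufficient decrease. ∎

### 6.3 Proof of Theorem 3

By (6), there is a constant $\gamma>0$ with $2\gamma\le1-1/(2\theta)$ and $\gamma\le|\xi_0|$ for all $M\ge C$. Let $M\ge CK^2$. We show by induction that

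$$|\xi_k|\ge\gamma,\qquad\bar a_k\le1+C_1k\qquad(0\le k\le K),$$

where $C_1$ is the constant in the conclusion of Lemma 4 divided by $\gamma$.

Suppose these bounds hold up to $k-1$. Lemma 4 gives the bound on $\bar a_k$. The error terms in (7) are then $O(K^2/M)$, which is as small as we wish. There are two cases:

- If $s_k=0$, then $|\xi_k|\ge\gamma/\theta-O(K^2/M)\ge\gamma$.
- If $s_k\ne0$, then $|\xi_k|\ge1-1/(2\theta)-O(K^2/M)\ge\gamma$.

This completes the induction. The first assertion follows from (5), (7) and Lemma 1(d).

If $M$ is below the threshold $CK^2$, Lemma 1(d) gives $\ell_k\le CK^4$ and $\|x_K-x_*\|\le CM\delta_K\le CK^2\delta_K$. This proves the second assertion. ∎

### 6.4 Proof of Theorem 4

We may assume $\omega\le1$. Let $\langle t\rangle$ denote the distance from $t$ to the nearest integer. For almost every starting point, all of the countably many numbers in $\xi_{\mathrm s}+w^T\mathbb Z^n$ satisfy Lemma 6 in Appendix A. Take $t\in\Xi$ from (5) and put $y_j=\langle2^jt\rangle$. Since $\Xi$ is finite,

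$$\sum_{j\le k}1/y_j\le C(k+1)^{1+\omega}\qquad(k\ge0).$$

In particular, $y_j\ge1/(CK^2)$ for $j\le K$. We show by induction that

$$|\xi_k|\ge y_k/2,\qquad\bar a_k\le C_1(k+1)^{1+\omega}\qquad(0\le k\le K)$$

for a suitable constant $C_1$. For $k=0$ this follows from (5).

Suppose the bounds hold up to $k-1$. The hypotheses of Lemma 4 are met because $M\ge CK^22^K$. Every positive index is the oldest in at most one window, so

$$\bar a_k\le1+C\Big(\frac k{y_0}+\sum_{j<k}\frac1{y_j}\Big)\le C_1(k+1)^{1+\omega}.$$

Iterating (7) from (5) shows that

$$\langle\xi_k-2^kt\rangle\le\frac{C2^k}M\Big(1+\sum_{j=1}^k2^{-j}\bar a_j^2\Big)\le\frac{C2^K}M\le\frac{y_k}2 .$$

Hence $|\xi_k|\ge y_k/2$, which completes the induction.

Now (5), (7) and Lemma 1(d) give $N_K\le CK^{1+p(1+\omega)}$ and $\|x_K-x_*\|\le CK^{1+\omega}\delta_K$. Replacing $\omega$ by $\omega/2$ gives the theorem. ∎

### 6.5 Proof of Theorem 5

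*The limit dynamics.* Let $v\perp w$ be a unit vector, and set

$$\zeta_k=v^Tx_k/\delta_k,\qquad t_k=\zeta_k/\xi_k .$$

As $f$ is quadratic, $g_k=\nabla f(x_k)=\delta_k\big((M+1)\xi_kw+\zeta_kv\big)$. The stencil vectors of stage $k\ge1$ are therefore parallel to

$$w+\frac{t_{k-1}}{M+1}\,v\qquad\text{and}\qquad v-\frac{t_{k-1}}{M+1}\,w .$$

Fix $K$ and a starting point covered by Section 6.4. For large $M$, the numbers of moves in stages $0,\dots,K$ are bounded, and the $|\xi_k|$ are bounded away from zero. Take a sequence $M\to\infty$ that realizes $\liminf N_K$. Pass to a subsequence on which the number of moves along each direction in each stage is constant.

From now on, $\xi_k,\zeta_k,t_k$ denote the limits along this subsequence. They satisfy

$$\xi_k=2\xi_{k-1}+s_k,\qquad\zeta_k=2\zeta_{k-1}+z_k,\qquad|\xi_k|=\langle2^k\xi_0\rangle,$$

with integers $s_k,z_k$ and $\ell_k\ge|z_k|$. Lemma 1(a), applied to the second stencil vector, gives

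$$|\xi_k|\,|t_k-t_{k-1}|=|\zeta_k-t_{k-1}\xi_k|=|z_k-t_{k-1}s_k|\le\beta,\qquad\beta=\tfrac12+\tau. \tag{9}$$

Two consequences will be used.

(i) If $|\xi_{k-1}|>1/4$, then $s_k\ne0$. By (9), $\ell_k\ge|t_{k-1}|-\beta$.

(ii) If $|\xi_{k-1}|<1/4$, then $t_k=t_{k-1}$. Indeed, the first poll of stage $k$ fails for large $M$. Along the first stencil vector, $f$ changes by $M\delta_k^2\big(\frac12\pm2\xi_{k-1}+o(1)\big)>0$. Along the second, the slope vanishes and $f$ is convex.

*A large tilt occurs and persists.* By the argument for (5), $x_0-x_{-1}$ belongs to a finite set that is the same for the whole disc. For each element of this set, a uniformly distributed starting point gives $(\xi_0,\zeta_0)$ a bounded density modulo $\mathbb Z^2$. It thus suffices to prove the bound with probability tending to one when the binary digits of $\xi_0$ and $\zeta_0$ are independent and fair.

Fix a small $\eta>0$. Choose the integer $r$ with $K^{1-\eta}\le2^r<2K^{1-\eta}$, and let $J=\lfloor K^{1-3\eta}\rfloor$. Call a multiple $j\le K/2$ of $r$ *good* if

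- digits $j+1,\dots,j+r$ of $\xi_0$ are zero, and
- digits $j+1,j+2$ of $\zeta_0$ are $0,1$.

These events are independent and have probability $2^{-r-2}$. Since $K2^{-r}/r\to\infty$, a good index exists with probability tending to one.

Let $j$ be the first good index and put $T=j+r$. Then $|\xi_j|\le2^{-r}$ and $|\zeta_j|\ge1/4$, so $|t_j|\ge2^r/4$. By (ii), $t_{T-1}=t_j$.

Conditionally on $j$, the digits of $\xi_0$ after position $T$ are still independent and fair. Lemma 6 and the law of large numbers show that, with probability tending to one,

$$\sum_{k=T}^{T+J}\frac1{|\xi_k|}\le J^{1+\eta},\qquad\#\{k\in[T,T+J):|\xi_k|>\tfrac14\}\ge\frac J3 .$$

For the second estimate, note that almost surely $|\xi_k|>1/4$ exactly when digits $k+1$ and $k+2$ of $\xi_0$ differ.

For large $K$, we have $T+J\le K$ and $\beta J^{1+\eta}\le2^r/8$. By (9), $|t_k|\ge2^r/8$ throughout $[T,T+J]$. Consequence (i) now gives

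$$\liminf_{M\to\infty}N_K\ge\frac J3\Big(\frac{2^r}8-\beta\Big)\ge K^{2-5\eta}.$$

Taking $\eta\le\omega/5$ proves the theorem. ∎

## 7 Conclusion

For one generic linear constraint hidden in a quadratic penalty, the rotation in GIGS changes the order of the cost. On strongly convex problems, coordinate search pays at least linearly for the penalty parameter. GIGS with logarithmic memory does not pay for it at all. With a short memory and a contraction factor above $1/2$, it pays at most a polylogarithmic factor in the accuracy. The planar example shows that, at the default factor $1/2$, a short memory does lose the linear rate.

Several questions remain open. For $m\ge2$, we have not determined when the early samples satisfy the hypothesis of Proposition 1. For short memory and $\theta=1/2$, we have no bound free of $M$ beyond the accuracy range of Theorem 4. We do not know whether the exponents in Theorem 3 are sharp. Active bounds, step expansion, rounding errors and the dependence of the constants on $n$ are not treated.

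## A Two auxiliary estimates

The first estimate is in the spirit of Wedin's perturbation theorem [18], applied to columns that lie in a narrow cone.

**Lemma 5.** *Let $G$ have columns $c_jd_j+e_j$, where the $d_j$ are unit vectors at angle at most $\alpha$ from a unit vector $w$. Put*

$$c=\Big(\sum_jc_j^2\Big)^{1/2}>0,\qquad e=\frac1c\Big(\sum_j\|e_j\|^2\Big)^{1/2}.$$

*If $\alpha,e\le1/20$, then every leading left singular vector of $G$ makes an angle of at most $\alpha+3e$ with the line through $w$.*

*Proof.* Orient such a vector $u$ so that its angle $\beta$ with $w$ is at most $\pi/2$. We may assume $\beta>\alpha$. Then

$$c(\cos\alpha-e)\le\|G^Tw\|\le\|G^Tu\|\le c\big(\cos(\beta-\alpha)+e\big).$$

This gives $\beta-\alpha\le0.46$. Hence $u^Td_j\ge\cos(\beta+\alpha)\ge0.84$ for all $j$.

The unit vector $v=(w-u\cos\beta)/\sin\beta$ is orthogonal to $u$ and satisfies $v^Td_j\ge\sin(\beta-\alpha)$. Since $u$ is an eigenvector of $GG^T$,

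$$0=v^TGG^Tu\ge c^2\big(0.84\sin(\beta-\alpha)-2e-e^2\big).$$

Together with $\sin(\beta-\alpha)\ge0.96(\beta-\alpha)$, this yields $\beta-\alpha\le3e$. ∎

The second is a standard moment estimate for the doubling map.

**Lemma 6.** *For almost every real $t$ and every $\omega>0$,*

$$\sup_{k\ge0}\ (k+1)^{-1-\omega}\sum_{j=0}^k\frac1{\langle2^jt\rangle}<\infty .$$

*Proof.* Let $\lambda\in(0,1)$. The integral of $\langle2^jt\rangle^{-\lambda}$ over $[0,1]$ is finite and independent of $j$. Hence $\sum_j(j+1)^{-1/\lambda}\langle2^jt\rangle^{-\lambda}$ converges for almost every $t$. For such $t$,

$$\sum_{j\le k}\langle2^jt\rangle^{-1}\le\Big(\sum_{j\le k}\langle2^jt\rangle^{-\lambda}\Big)^{1/\lambda}\le C_t(k+1)^{1/\lambda^2}.$$

Let $\lambda\to1$ along a sequence. ∎
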